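# On the variance of robust local polynomial estimators with long-memory errors: a fixed point proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beran, Feng, Ghosh and Sibbertsen (2002) gave the asymptotic covariance matrix of local polynomial $M$-estimators for errors subordinated to a Gaussian process with long memory. Here their formula is derived, with corrected normalization, from one contraction inequality. This inequality yields existence, consistency and linearization of the estimator together. The $\psi$-function must satisfy a mean square differentiability condition. It need not be monotone, provided that the solution nearest to the trend is used. For Hermite ranks above one, the bandwidth must not be too large. Under these assumptions the formula holds if and only if the estimator satisfies a tail condition. This condition is verified for bounded monotone $\psi$, for least squares, and for bounded parameter sets. Examples show that the bandwidth and tail conditions, which do not appear in the original statement, cannot be dropped.

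## 1 Introduction

### 1.1 The model

The setting is that of Beran, Feng, Ghosh and Sibbertsen (2002), cited below as BFGS. The observations are

$$y_i=g(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

with $g$ continuous on $[0,1]$, $\epsilon_i=G(Z_i)$ and $E\epsilon=0$. The process $Z_i$ is stationary and Gaussian with mean zero and variance one. Its spectral density is continuous away from the origin and satisfies

$$f_Z(\lambda)\sim c_f|\lambda|^{-2d}\quad(\lambda\to0),\qquad 0<c_f<\infty.\tag{2}$$

The function $\psi$ satisfies $E\psi(\epsilon)=0$, $E\psi^2(\epsilon)<\infty$ and $a=E\psi'(\epsilon)\ne0$. Let $H_q$ be the Hermite polynomials, let $c_q=E[\psi(G(Z))H_q(Z)]$, and let $m$ be the Hermite rank, that is, the first index with $c_m\neq0$. It is assumed that $\frac12-\frac1{2m}<d<\frac12$. Put

$$d_m=\tfrac12+m(d-\tfrac12),\qquad \kappa(d)=\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)},\qquad c_\gamma=2\pi c_f\,\kappa(d).$$

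BFGS refer to a companion paper (Beran, Ghosh and Sibbertsen 2003) for further regularity conditions, without listing them. Here the following explicit condition is used. Let

$$\omega_\delta(e)=\sup_{|r|,|s|\le\delta,\ r\ne s}\left|\frac{\psi(e+r)-\psi(e+s)}{r-s}-\psi'(e)\right|.$$

**(A1)** $\psi$ is continuous, $E[\psi'(\epsilon)^2]<\infty$, and $E[\omega_\delta(\epsilon)^2]\to0$ as $\delta\to0$.

By dominated convergence, (A1) holds if $\psi$ is Lipschitz and is continuously differentiable outside a closed set which $\epsilon$ almost surely avoids. This covers least squares and the biweight. It also covers the functions of Huber and Hampel when $\epsilon$ has no atom at a corner. As in BFGS, the sign function is excluded by $a\neq0$.

### 1.2 Earlier work and the idea of the proof

$M$-estimation under long memory was studied by Beran (1991) for location, by Koul (1992) and Giraitis, Koul and Surgailis (1996) for linear regression, and by Beran, Ghosh and Sibbertsen (2003) for kernel smoothing. Wu (2007) treats regression with dependent errors by convexity, which requires a monotone $\psi$.

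For local polynomials, the only proof known to me is the outline in BFGS. It has four stages:

1. a consistency proof, for which the companion paper is cited;
2. a Taylor expansion, with an approximation of the random derivative matrix;
3. a reduction to a regression with errors $H_m(Z_i)$;
4. an adaptation of Yajima's least squares theory (see Yajima 1988).

Passing from such approximations to covariances requires, in addition, a mean square bound on the remainders. The outline does not give one.

The proof below writes the estimator as a fixed point, $\hat\theta=T(\hat\theta)$, of a Newton map with deterministic slope. With high probability, $T$ has an arbitrarily small Lipschitz constant $\eta$ near the true parameter. If $\theta^*$ is the fixed point of the expected map, then

$$|\hat\theta-T(\theta^*)|\le2\eta\,|T(\theta^*)-\theta^*|.\tag{3}$$

This replaces stages 1 and 2. The error in (3) is a small multiple of the leading term, so it can simply be squared and integrated. The bias is absorbed in $\theta^*$ and is never expanded. What remains is the variance of an explicit average, which reduces to a Riemann sum. One further inequality deals with the event on which $T$ fails to contract.

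The tools are not new. Fixed point arguments for estimating equations are found in Foutz (1977) and Jacod and Sørensen (2018). The Hermite variance calculation goes back to Taqqu (1975). The further inequality is a Gaussian Hölder inequality (Chen, Dafnis and Paouris 2015), and its short proof is included. No result on $M$-estimation or on long-memory regression is used.

## 2 Definition of the estimator

Fix $t\in[0,1]$ and a degree $p\ge0$. As in Theorem 1 of BFGS, the kernel is rectangular, and limits are taken as $n\to\infty$, $b\to0$, $nb\to\infty$. Let

$$u_i=(t_i-t)/b,\qquad x(u)=(1,u,\dots,u^p)^\top,\qquad x_i=x(u_i).$$

The window consists of the $N\asymp nb$ indices with $|u_i|\le1$, and $\langle\,\cdot\,\rangle$ denotes the average over it. The estimating equation is

$$\langle x_i\,\psi(y_i-x_i^\top\theta)\rangle=0.\tag{4}$$

Let $\mu$ be the uniform distribution on $[-1,1]$ if $0<t<1$, on $[0,1]$ if $t=0$, and on $[-1,0]$ if $t=1$. Define

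$$J=\int x(u)x(u)^\top\mu(du),\qquad \Omega=\iint x(u)x(v)^\top|u-v|^{2d_m-1}\mu(du)\mu(dv).$$

Then $J_n=\langle x_ix_i^\top\rangle\to J$, and $J$ is positive definite.

Let $\theta^0$ minimize $\max_i|g(t_i)-x_i^\top\theta|$, the maximum being taken over the window, and call the minimum $\rho_n$. Continuity of $g$ gives $\rho_n\to0$ and $\theta^0\to(g(t),0,\dots,0)^\top$. The parameter set $\Theta$ is either $\mathbb R^{p+1}$ or a fixed closed ball with this limit in its interior.

The estimator $\hat\theta$ is a measurably chosen solution of (4) in $\Theta$, or zero if there is none. If there are several, then for monotone $\psi$ any of them may be taken. For other $\psi$ one nearest to $\theta^0$ is taken; a data-based choice is described in Section 5. The trend estimate $\hat g_\psi(t)$ is the first coordinate of $\hat\theta$.

The bandwidth is subject to

**(A2)** $\rho_n=o\{(nb)^{d_m-d}\}$.

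For $m=1$ this is no restriction. For $m\ge2$ and $g\in C^{p+1}$ we have $\rho_n=O(b^{p+1})$. Hence (A2) holds for all bandwidths up to and including the optimal order $n^{(2d_m-1)/(2p+3-2d_m)}$ of BFGS.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $\|Y\|_2=(E|Y|^2)^{1/2}$, and $E[Y;A]=E[Y1_A]$.

## 3 Asymptotic covariance matrix

### 3.1 Variance

Put

$$\sigma_n=(nb)^{d_m-1/2},\qquad w_i=(aJ_n)^{-1}x_i,\qquad U=\langle w_i\psi(\epsilon_i)\rangle.$$

**Theorem 1** *Assume the model of Section 1.1, (A1) and (A2), and let $\hat\theta$ be as in Section 2. Suppose that $\psi$ is bounded and monotone, or that $\psi(x)-cx$ is nondecreasing for some $c>0$, or that $\Theta$ is bounded. Then*

$$\|\hat\theta-E\hat\theta-U\|_2=o(\sigma_n)\tag{5}$$

*and*

$$\sigma_n^{-2}\operatorname{var}(\hat\theta)\longrightarrow\Sigma=\frac{c_m^2c_\gamma^m}{m!\,a^2}\,J^{-1}\Omega J^{-1}.\tag{6}$$

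*If none of the three alternatives is assumed, then each of (5) and (6) is equivalent to*

$$E\big[|\hat\theta|^2;\,|\hat\theta|>C_0\big]=o(\sigma_n^2)\quad\text{for some constant }C_0.\tag{7}$$

The proof is in the Appendix. For Gaussian errors, (A1) makes $\psi$ locally Lipschitz, and integration by parts gives $E[Z\psi(Z)]=a$. Thus $m=1$ and $c_1^2=a^2$, and the corollary of BFGS follows.

**Corollary 1** *If $\epsilon_i=Z_i$, then in each of the three cases of Theorem 1,*

$$(nb)^{1-2d}\operatorname{var}\{\hat g_\psi(t)\}\to c_\gamma\,(J^{-1}\Omega J^{-1})_{11}.$$

*The limit is the same for all such $\psi$.*

### 3.2 The original normalization

Let $0<t<1$. The proof in BFGS uses the regressors $(i-nt)^j$, with coefficients $\hat\beta_j=(nb)^{-j}\hat\theta_j$ for $j=0,\dots,p$. Put $M_n=\operatorname{var}(\hat\beta)$ and, with $j=1,\dots,p+1$,

$$S=\operatorname{diag}\big(\sqrt{2j-1}\big),\qquad D_n=\operatorname{diag}\Big(\sqrt{2(nb)^{2j-1}/(2j-1)}\Big).$$

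Their matrices are $P=SJS$ and $Q=4\kappa(d_m)S\Omega S$. Since $D_n\hat\beta=\sqrt{2nb}\,S^{-1}\hat\theta$, formula (6) is the same as

$$(2nb)^{-2d_m}D_nM_nD_n\to\tau\,\frac{2\pi c_f^mc_m^2}{m!\,a^2}P^{-1}QP^{-1},\qquad \tau=\frac{(2\pi)^{m-1}\kappa(d)^m}{2^{1+2d_m}\kappa(d_m)}.\tag{8}$$

This is their Theorem 1 with two corrections. In the preprint version, the entries of $D_n$ are printed as $2(nb)^j/(2j-1)$, and $\tau$ is absent.

The mean of $N\sim2nb$ Gaussian observations shows that both corrections are needed. Its variance is asymptotic to $c_\gamma N^{2d-1}/\{d(2d+1)\}$, while $P=1$ and $Q=2^{1+2d}\kappa(d)/\{d(2d+1)\}$. This agrees with (8), where now $\tau=2^{-1-2d}$. With the printed $D_n$, the left side would diverge.

## 4 Effect of outliers and of large bandwidths

The following examples satisfy (A1) and all the assumptions listed in BFGS. They show that neither (7) nor (A2) can be omitted.

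### 4.1 A single outlier

Let $p=0$, $g=0$, $\Theta=\mathbb R$ and $\psi(x)=\max(x,-1)$. Choose $G$ increasing, with $\epsilon>-1$, $E\epsilon=0$ and $\Pr(\epsilon>x)\sim(x\log x)^{-2}$. Then $E\epsilon^2<\infty$ and $a=m=1$, so (A2) holds.

Equation (4) forces $\psi(\epsilon_i-\hat\theta)\le N-1$, and hence $\hat\theta>\epsilon_i-N$, for every $i$ in the window. For $N>C_0$, the expectation in (7) is therefore at least

$$N^2\Pr(\epsilon>2N)\sim(2\log N)^{-2}.$$

So (7) fails, and by Theorem 1 so does (6).

### 4.2 A large bandwidth

A small shift can lower a Hermite rank to one (see Bai and Taqqu 2019). Here the shift comes from the smoothing bias.

Let $p=0$, $0<t<1$, $g(x)=x-t$ and $\frac14<d<\frac12$, so that $\rho_n\sim b$. Let $\psi$ be Huber's function with corners at $\pm2$. Put $\chi(z)=\operatorname{sign}\{(|z|-z_1)(|z|-z_2)\}$, with $0<z_1<z_2$ chosen so that

$$E\chi(Z)=E[|Z|\chi(Z)]=0.$$

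Such values exist by the intermediate value theorem: move the interval $(z_1,z_2)$ along the half-line while keeping $\Pr(z_1<|Z|<z_2)=\frac12$.

Take $G(z)=\chi(z)$ for $z<0$ and $G(z)=3\chi(z)$ for $z\geq0$. Then $E\epsilon=c_0=c_1=0$ and $c_2=\frac32E\big|(|Z|-z_1)(|Z|-z_2)\big|>0$. Thus $m=2$, and $\psi'(\epsilon)=1\{Z<0\}$. It is shown in the Appendix that, for some $c'>0$,

$$\operatorname{var}(\hat\theta)\sim\Sigma\sigma_n^2+c'b^2(nb)^{2d-1}.\tag{9}$$

In this example, therefore, (6) holds exactly when (A2) does. It fails for $b=1/\log n$.

## 5 Final remarks

For an expansion in probability, Lemma 1 and Steps 1 and 2 of the Appendix suffice, with Chebyshev's inequality in place of Lemma 2. Everything else serves to obtain the covariances of the estimator itself.

For nonmonotone $\psi$, one may instead take the solution nearest to a pilot estimate $\tilde\theta$, provided that $\Pr(|\tilde\theta-\theta^0|>r)=o(\sigma_n^2)$ for every $r>0$. Indeed, the fixed point of Step 1 lies within $s/2$ of $\theta^0$ and is the only solution within $s$. It is therefore selected whenever $|\tilde\theta-\theta^0|<s/4$, and this event can be included in $A_n$. By Lemma 2, least squares is such a pilot if $E\epsilon^2<\infty$.

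## 6 Appendix

Let $R$ be the $N\times N$ covariance matrix of the $Z_i$ in the window. In the two lemmas, $h$ and $h_i$ are square integrable under the standard normal law, and $h$ does not depend on $n$. The $\alpha_i$ are deterministic weights, bounded uniformly in $i$ and $n$.

**Lemma 1**

*(a) $\|R\|=O(N^{2d})$ and $\operatorname{var}\langle h_i(Z_i)\rangle\le N^{-1}\|R\|\max_iEh_i^2(Z)$.*

*(b) If the Hermite coefficients of $h$ of orders $0,\dots,m$ vanish, then $\|\langle\alpha_ih(Z_i)\rangle\|_2=o(\sigma_n)$.*

*(c) $\sigma_n^{-2}\operatorname{var}(U)\to\Sigma$.*

**Proof:** Write $R^{(q)}$ for the entrywise $q$th power of $R$, and $v_q$ for the vector with entries $E[h_i(Z)H_q(Z)]$. Since $E[H_q(Z_i)H_l(Z_j)]=q!R_{ij}^q1\{q=l\}$,

$$\operatorname{var}\sum_ih_i(Z_i)=\sum_{q\ge1}\frac{v_q^\top R^{(q)}v_q}{q!},\qquad\sum_{q\ge1}\frac{|v_q|^2}{q!}\le\sum_iEh_i^2(Z).$$

By Schur's theorem, entrywise multiplication by a positive semidefinite matrix preserves the matrix order. As $R$ has unit diagonal, $\|R^{(q)}\|$ is therefore nonincreasing in $q$. Also $N\sigma_n^2\asymp N^{2d_m}$. If $X$ is the matrix with rows $x_i^\top$, all three claims thus follow from

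$$\|R\|=O(N^{2d}),\qquad\|R^{(m+1)}\|=o(N^{2d_m}),\qquad\frac{X^\top R^{(m)}X}{N^2\sigma_n^2}\to c_\gamma^m\Omega.\tag{10}$$

Consider first the covariance matrix $R_0$ of fractional noise, with spectral density $f_0(\lambda)=c_f|2\sin(\lambda/2)|^{-2d}$. Its autocovariances satisfy $\gamma_0(j)\sim c_\gamma j^{2d-1}$ (Hosking 1981). For $R_0$, the first two relations in (10) follow by bounding the norm by the largest absolute row sum. The third is the convergence of a Riemann sum, since the band $|u_i-u_j|\le\eta$ contributes only $O(\eta^{2d_m})$.

By (2) and continuity, for every $\eta>0$ there is a $C$ with $f_Z\le(1+\eta)f_0+C$. Hence $R\le(1+\eta)R_0+2\pi CI$. Take entrywise powers, using Schur's theorem again. The last term affects only the diagonal, so

$$R^{(q)}\le(1+\eta)^qR_0^{(q)}+C_{\eta,q}I.$$

The same holds with $R$ and $R_0$ interchanged. Multiples of $I$ are negligible in (10), because $d_m>0$. Letting $\eta\to0$ gives (10) for $R$. ∎

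Put $\Lambda=\|R\|$ and $k=N/\Lambda$. By Lemma 1(a), $k$ grows at least like $N^{1-2d}$. For measurable functions $\phi_i$ that are bounded below, the Gaussian Hölder inequality (Chen, Dafnis and Paouris 2015, Theorem 1(i)) states that

$$E\exp\{k\langle\phi_i(Z_i)\rangle\}\le\prod_i\big(Ee^{\phi_i(Z)}\big)^{k/N}.\tag{11}$$

Here is a proof by the martingale method that Neveu (1976) used for hypercontractivity. By monotone convergence, the $\phi_i$ may be assumed bounded. Write $Z_i=B_i(1)$, where $(B_i)$ is a Brownian motion with covariance $R$. The martingales $m_i(s)=E[e^{\phi_i(Z_i)}\mid B_i(s)]$ satisfy $dm_i=m_iv_i\,dB_i$ for adapted processes $v_i$. By Itô's formula, the bounded process $\Pi=\prod_im_i^{1/\Lambda}$ has drift $\frac12\Pi\Lambda^{-2}(v^\top Rv-\Lambda|v|^2)\le0$. Hence $E\Pi(1)\le\Pi(0)$, which is (11).

**Lemma 2** *Let $Eh(Z)=0$ and $Y=\langle\alpha_ih(Z_i)\rangle$. For every $\eta>0$, both $E[Y^2;|Y|>\eta]$ and $\Pr(|Y|>\eta)$ are $o(\sigma_n^2)$.*

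**Proof:** Choose a bounded function $h_1$ with the same Hermite coefficients of orders $0,\dots,m$ as $h$. This is possible because bounded functions are dense in $L^2$. Their coefficient vectors therefore form a dense linear subspace of $\mathbb R^{m+1}$, which must be the whole space.

Split $Y=Y_1+Y_2$ according to $h=h_1+(h-h_1)$. By Lemma 1(b), $EY_2^2=o(\sigma_n^2)$. Let $M$ bound all $|\alpha_ih_1|$. Hoeffding's lemma gives $Ee^{s\alpha_ih_1(Z)}\le e^{s^2M^2/2}$. By (11), $Ee^{ksY_1}\le e^{ks^2M^2/2}$ for all real $s$, and so

$$\Pr(|Y_1|>\eta/2)\le2e^{-k\eta^2/(8M^2)}=o(\sigma_n^2).$$

Since $|Y_1|\le M$, the first claim follows from

$$|Y_1+Y_2|^2\,1\{|Y_1+Y_2|>\eta\}\le4|Y_1|^2\,1\{|Y_1|>\eta/2\}+4|Y_2|^2.\tag{12}$$

The second claim follows from the first. ∎

**Proof of theorem 1:** The solutions of (4) are the fixed points of

$$T(\theta)=\theta+\langle w_i\psi(y_i-x_i^\top\theta)\rangle.$$

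Throughout, $n$ is large. Let $C_1\ge1$ bound all $|x_i|$ and $|w_i|$. Fix $0<\eta\le\frac12$. Choose $0<\delta\le1$ so small that $C_1^2\|\omega_\delta(\epsilon)\|_2\le\eta/2$, and that the closed ball $\mathcal B$ with centre $\theta^0$ and radius $s=\delta/(2C_1)$ lies in $\Theta$. For $\theta\in\mathcal B$,

$$y_i-x_i^\top\theta=\epsilon_i+r_i(\theta),\qquad|r_i(\theta)|\le\rho_n+C_1|\theta-\theta^0|\le\delta.$$

With $\ell=|\psi'|+\omega_\delta$, we have $\|\ell(\epsilon)\|_2<\infty$ and

$$|\psi(\epsilon_i+r)-\psi(\epsilon_i)|\le|r|\,\ell(\epsilon_i)\qquad(|r|\le\delta).\tag{13}$$

*Step 1: contraction.* Since $a\langle w_ix_i^\top\rangle=I$, for $\theta,\vartheta\in\mathcal B$ we have

$$T(\theta)-T(\vartheta)=\langle(a-q_i)w_ix_i^\top\rangle(\theta-\vartheta),\qquad|q_i-\psi'(\epsilon_i)|\le\omega_\delta(\epsilon_i).\tag{14}$$

Here $q_i$ is the difference quotient of $\psi$ between the two residuals, or $\psi'(\epsilon_i)$ if they coincide. Let $A_n$ be the event that

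$$\big\|\langle(a-\psi'(\epsilon_i))w_ix_i^\top\rangle\big\|+C_1^2\langle\omega_\delta(\epsilon_i)\rangle\le\eta\quad\text{and}\quad|U|+C_1\rho_n\langle\ell(\epsilon_i)\rangle\le s/4.$$

If the four averages are replaced by their expectations, both inequalities hold with a fixed margin. Lemma 2, applied to each entry, therefore gives $\Pr(A_n^c)=o(\sigma_n^2)$.

On $A_n$, the map $T$ has Lipschitz constant $\eta$ on $\mathcal B$ by (14), and $|T(\theta^0)-\theta^0|\le s/4$ by (13). So $T$ maps $\mathcal B$ into its interior, and by Banach's theorem it has exactly one fixed point in $\mathcal B$. This is the solution nearest to $\theta^0$. For monotone $\psi$ it is the only solution, because the solutions are then the minimizers of a convex function and form a convex set. In either case it equals $\hat\theta$.

*Step 2: linearization.* Take expectations in (14) and (13). The deterministic map $\theta\mapsto ET(\theta)$ has Lipschitz constant $\eta/2$ on $\mathcal B$ and moves $\theta^0$ by $O(\rho_n)$. It therefore has a fixed point $\theta^*=\theta^0+O(\rho_n)$. Put $L=T(\theta^*)-\theta^*$, so that $EL=0$. On $A_n$,

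$$|\hat\theta-\theta^*-L|=|T(\hat\theta)-T(\theta^*)|\le\eta|\hat\theta-\theta^*|.$$

This implies $|\hat\theta-\theta^*|\le2|L|$, and hence (3). Next,

$$L-U=\big\langle w_i\{\psi(\epsilon_i+r_i(\theta^*))-\psi(\epsilon_i)\}\big\rangle$$

has mean zero. By (13), its $i$th term is a function of $Z_i$ with $L^2$ norm $O(\rho_n)$, uniformly in $i$. Lemma 1(a) and (A2) give

$$\|L-U\|_2=O(\rho_nN^{d-1/2})=o(\sigma_n).\tag{15}$$

*Step 3: (7) implies (5) and (6).* Write $\hat\theta-\theta^*=V+W$, where $V=(\hat\theta-\theta^*)1_{A_n}$. For any random vector $Y$ and any constant $C$,

$$E[|Y|^2;A_n^c]\le C^2\Pr(A_n^c)+E[|Y|^2;|Y|>C].\tag{16}$$

For $Y=U$ the right side is $o(\sigma_n^2)$ by Lemma 2. Together with (3) and (15), this yields

$$\|V-U\|_2\le2\eta\|U\|_2+o(\sigma_n).\tag{17}$$

Under (7), inequality (16) with $Y=\hat\theta$ gives $\|W\|_2=o(\sigma_n)$, since $\theta^*$ is bounded. Centring does not increase the $L^2$ norm, so

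$$\|\hat\theta-E\hat\theta-U\|_2\le\|V+W-U\|_2\le2\eta\|U\|_2+o(\sigma_n).$$

By Lemma 1(c), $\|U\|_2=O(\sigma_n)$. As $\eta$ is arbitrary, (5) follows. Again by Lemma 1(c), (5) implies (6).

*Step 4: (7) holds in the three cases.* For bounded $\Theta$ this is trivial. In the other cases only outcomes with $\hat\theta\ne0$ matter, and for these $\hat\theta$ solves (4).

Suppose that $\psi(x)-cx$ is nondecreasing, and let $v=\hat\theta-\theta^*$. Then

$$v^\top aJ_nL=\big\langle x_i^\top v\,\{\psi(y_i-x_i^\top\theta^*)-\psi(y_i-x_i^\top\hat\theta)\}\big\rangle\ge c\,v^\top J_nv.$$

Hence $|\hat\theta|\le C(1+|L|)$ for a constant $C$. Now (7) follows from (12) applied to $L=U+(L-U)$, together with Lemma 2 and (15).

Suppose that $\psi$ is bounded and monotone, say nondecreasing with $|\psi|\le1$. Since $\psi(\epsilon)$ has mean zero and $c_m\ne0$, the function $\psi$ takes both signs. So there are $c,K>0$ with $\psi(x)\operatorname{sign}(x)\ge c$ for $|x|\ge K$. Put $v_i=x_i^\top\hat\theta$. By (4), $\langle v_i\psi(y_i-v_i)\rangle=0$. The $i$th term is at most $-c|v_i|$ if $|v_i|\ge|y_i|+K$, and at most $|v_i|$ otherwise. Therefore

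$$c\langle|v_i|\rangle\le(1+c)\langle\min(|v_i|,|y_i|+K)\rangle.$$

Here $g$ is bounded, $|v_i|\le C_1|\hat\theta|$, and $\langle|v_i|\rangle\ge\hat\theta^\top J_n\hat\theta/(C_1|\hat\theta|)$. So for some constant $\nu>0$,

$$2\nu|\hat\theta|\le\langle\min(|\hat\theta|,1+|\epsilon_i|)\rangle.$$

It follows that $1+|\epsilon_i|\ge\nu|\hat\theta|$ for at least $\nu N$ indices. Thus $(\nu|\hat\theta|)^\nu\le\exp\langle\log(1+|\epsilon_i|)\rangle$. By (11),

$$E|\hat\theta|^{\nu k}\le C_2^{\nu k},\qquad C_2=\nu^{-1}(1+E|\epsilon|)^{1/\nu}.$$

Once $\nu k\ge2$, this gives $E[|\hat\theta|^2;|\hat\theta|>2C_2]\le4C_2^2\,2^{-\nu k}=o(\sigma_n^2)$, which is (7).

*Step 5: (6) implies (7).* We have $V^\top W=0$, $|EV|\le\|V-U\|_2$ and $|EW|^2\le\Pr(A_n^c)\|W\|_2^2$. Hence

$$\operatorname{tr}\operatorname{var}(\hat\theta)\ge\|V\|_2^2-2\|V-U\|_2^2+\{1-2\Pr(A_n^c)\}\|W\|_2^2.$$

Under (6), the left side is $\|U\|_2^2+o(\sigma_n^2)$. By (17), $\limsup\sigma_n^{-2}\|W\|_2^2\le C\eta$, with $C$ independent of $\eta$.

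Take $C_0=2(|g(t)|+1)$. All points of $\mathcal B$ have norm at most $C_0/2$. So if $|\hat\theta|>C_0$, then $A_n$ fails and $|\hat\theta|\le2|W|$. Letting $\eta\to0$ gives (7). ∎

**Proof of (9):** In the example of Section 4.2, $a=\frac12$ and $\theta^*=b\bar u$, where $\bar u=\langle u_i\rangle\to0$. The function $1\{z<0\}-\frac12+z/\sqrt{2\pi}$ has no Hermite coefficients of order two or less. By Lemma 1(b),

$$L=U+2b\langle(u_i-\bar u)1\{Z_i<0\}\rangle=U-b\sqrt{2/\pi}\,\langle(u_i-\bar u)Z_i\rangle+\Delta,\qquad\|\Delta\|_2=o(\sigma_n).$$

The term linear in the $Z_i$ is uncorrelated with $U$. By (10) with $m=p=1$, its variance is asymptotic to $c'b^2(nb)^{2d-1}$, where

$$c'=\frac{c_\gamma}{\pi}\int_0^1\!\!\int_0^1uv\,\{|u-v|^{2d-1}-(u+v)^{2d-1}\}\,du\,dv>0.$$

So $\operatorname{var}(L)$ is asymptotic to the right side of (9).

Step 1, inequality (3) and the bounded monotone case of Step 4 do not use (A2). Since $L$ is bounded here, (3) and (16) give $\|\hat\theta-\theta^*-L\|_2\le2\eta\|L\|_2+o(\sigma_n)$ for every $\eta\in(0,\frac12]$. Hence $\operatorname{var}(\hat\theta)\sim\operatorname{var}(L)$. ∎
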